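# A Sharp Truncation Threshold for Gibbs Sampling in Rounded Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of rounded Gaussian kernels are commonly fitted to counts by a blocked Gibbs sampler with $N$ components. We determine how large $N$ must be for this sampler to mix in polynomial time, for univariate data in $m$ cells and a fixed normal-gamma base measure. If $N>m/2$, the mixing time is polynomial in the sample size for every data set, from any initial law with bounded density relative to the prior. The exponent depends on the cells and hyperparameters, but not on $N$. If $2\le N\le m/2$, some data sets require exponential time. The same threshold decides whether all upper level sets of all likelihoods are connected. Our example at the exact threshold concerns label switching. Up to an additive constant, however, the threshold persists for label-invariant inference on data from one fixed three-component mixture. For that mixture, with unbounded counts and any fixed $N\ge3$, a chain started from the prior has probability bounded away from zero of reporting a wrong mass function for exponentially many iterations.

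Keywords: Blocked Gibbs sampler; Count data; Heat equation; Local maxima; Mixing time; Overparametrization; Rounded Gaussian distribution

## 1. INTRODUCTION

Dirichlet process mixtures are routinely fitted by the blocked Gibbs sampler of Ishwaran and James (2001), which truncates the mixture at $N$ components. Canale and Dunson (2011) carried this approach to counts by rounding a latent Gaussian mixture. Their case for rounding rests largely on two points: a few location-scale kernels should describe most count distributions, and computation needs only one additional imputation step. They supported the second point by convergence diagnostics, taking $N$ equal to the sample size $n$. This article asks how many components the sampler needs in order to converge quickly.

Slow mixing of stick-breaking samplers is well documented (Papaspiliopoulos and Roberts 2008; Hastie et al. 2015). Tosh and Dasgupta (2014) proved lower bounds for Gibbs sampling in finite Gaussian mixtures. Mou et al. (2019) obtained polynomial mixing for a specially designed sampler targeting a power posterior in a symmetric two-component model. More recently, Ascolani et al. (2025) gave comparison theorems and scaling limits, and Franzolini and Gaffi (2026) bounded the cost per iteration of slice samplers. None of these results bounds the mixing time of the blocked sampler with unknown means, variances and weights.

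For data in $m$ cells, three answers are plausible. The first is that $N$ need only be somewhat larger than the true number of components. A three-component Gaussian mixture can have bad local maxima (Jin et al. 2016), but mild overparametrization gives global convergence of gradient EM for well-separated components with known covariance (Zhou et al. 2025). The second is $N\ge m/3$, at which the $3N-1$ parameters match the $m-1$ free probabilities. The third is $N\ge m$, at which general dimension arguments exclude spurious valleys (Venturi et al. 2019).

We show that the answer is $N>m/2$. Up to an additive constant, this many components can be needed even when the truth has only three. Thus a model may be parsimonious and correctly specified while its sampler needs a number of components proportional to the range of the counts.

Several ingredients are classical. Zero counting for the heat equation goes back to Sturm (see Angenent 1988), and Kalai et al. (2010) applied it to Gaussian mixtures. Representations with about $m/2$ atoms are familiar for one-parameter kernels (Karlin and Studden 1966), and maximizing a common variance follows Lindsay (1989). The link between energy barriers and convergence rates is that of Holley and Stroock (1988), used here through a weak Poincaré inequality (Andrieu et al. 2022). The main new step deforms a mixture with unequal variances into an essentially unique widest mixture, keeping its cell probabilities fixed and using only $N$ components.

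Section 2 describes the model and proves the threshold for the likelihood. Section 3 gives the mixing times and the three-component example. Section 4 discusses the results, and proofs are in the Appendix.

## 2. TRUNCATED ROUNDED GAUSSIAN MIXTURES

### 2.1 The model

Fix $m\ge3$, $N\ge2$ and thresholds $-\infty=a_0<a_1<\dots<a_m=\infty$. We observe $y=j$ when a latent variable $y^*$ lies in $(a_j,a_{j+1}]$. For $\theta=(\mu,\sigma)$ let
$$k_\theta(j)=\Phi\Big(\frac{a_{j+1}-\mu}{\sigma}\Big)-\Phi\Big(\frac{a_j-\mu}{\sigma}\Big),\qquad j=0,\dots,m-1 .$$
Given $x=(w_h,\theta_h)_{h\le N}$, the observations are independent with mass function $p_x=\sum_hw_hk_{\theta_h}$. The prior $\Pi$ has $w_h=V_h\prod_{l<h}(1-V_l)$ with $V_N=1$ and, independently,
$$V_h\sim\mathrm{Be}(1,\alpha),\qquad \sigma_h^{-2}\sim\mathrm{Ga}(a_\tau,b_\tau),\qquad \mu_h\mid\sigma_h\sim N(\mu_0,\kappa\sigma_h^2).$$
Let $n_j$ be the cell counts, $\hat p(j)=n_j/n$ and $L(x)=\sum_j\hat p(j)\log p_x(j)$. The posterior is $\pi(dx)=Z^{-1}e^{nL(x)}\Pi(dx)$.

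The default model of Canale and Dunson has $m=\infty$ and $a_j=j$ for $j\ge1$. If no count exceeds $Y$, merging the cells above $Y$ changes neither the posterior nor the sampler, and we may take $m=Y+2$. Unless stated otherwise, $m$ is finite.

Let $\Delta$ be the simplex of mass functions and $K$ the closure of $\{k_\theta\}$ in $\Delta$. We call the kernels $k_\theta$ *proper*. The other members of $K$ are the distributions on two adjacent cells, obtained as $\sigma\to0$, and the set $E$ of distributions on the extreme cells $\{0,m-1\}$. Let $X_N$ be the compact space of labelled mixtures $(w_h,k_h)_{h\le N}$ with $k_h\in K$ and zero weights allowed. The original parameter space is dense in $X_N$. The *fibre* over $p$ is $\{x\in X_N:p_x=p\}$.

### 2.2 Properties of the likelihood

For $g\in\mathbb R^m$ put $D_g(\mu,\sigma)=g\cdot k_{(\mu,\sigma)}$. This solves the heat equation in the time variable $\sigma^2/2$. Each multiple zero destroys two sign changes, which is the source of the factor $1/2$.

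**Lemma 1.** *If $g\ne0$ and $D_g=\partial_\mu D_g=0$ at $\ell$ distinct points $(\mu,\sigma)$, then $g$ has at least $2\ell$ sign changes, ignoring zero entries.*

Define the *width* of a kernel to be $\sigma$ if it is proper, $\infty$ if it is in $E$, and $0$ otherwise. For $s>0$, the set $K_s$ of kernels of width at least $s$ is compact. Let $\sigma(x)$ be the smallest width among components of positive weight. This function is upper semicontinuous on $X_N$. Let $C_s$ be the convex hull of $K_s$, and put
$$s^*(p)=\sup\{s:p\in C_s\},\qquad W(p)=\{x\in X_N:p_x=p,\ \sigma(x)=s^*(p)\}.$$
Thus $W(p)$ consists of the widest representations of $p$. Interiors below are relative to the affine hull of $\Delta$.

**Lemma 2.** *On the interior of $\Delta$, $s^*$ is positive, finite and continuous, and $p$ is interior to $C_s$ for $s<s^*(p)$. If $N>m/2$, then $W(p)$ is nonempty and connected for every interior $p$.*

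The next lemma shows that the narrowest components can be widened until $W(p)$ is reached.

**Lemma 3.** *Let $N>m/2$. For Lebesgue almost every $p\in\Delta$, each $x$ with $p_x=p$ and $\sigma(x)>0$ lies in the same connected component of the fibre as $W(p)$.*

A limiting argument removes both the exceptional set and the condition on the width.

**Theorem 1.** *For $N\ge2$ and any thresholds, the following are equivalent.*

*(a) $N>m/2$.*

*(b) The map $x\mapsto p_x$ from $X_N$ to $\Delta$ is onto, and the preimage of every convex set is connected.*

*(c) The set $\{x\in X_N:L(x)\ge c\}$ is connected for every $\hat p\in\Delta$ and every $c$.*

### 2.3 The Gibbs sampler

One iteration consists of the following steps.

Step 1. Draw labels $S_i$ independently, with $\Pr(S_i=h\mid x,y)\propto w_hk_{\theta_h}(y_i)$.

Step 2. Draw each $y_i^*$ from $N(\mu_{S_i},\sigma_{S_i}^2)$ truncated to the cell of $y_i$.

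Step 3. Draw the $V_h$ from their beta full conditionals.

Step 4. Draw the $\theta_h$ from their normal-gamma full conditionals.

Canale and Dunson list the imputation first. We put the labels first so that Steps 1 and 2 form one exact draw of $u=(S,y^*)$ given $x$. Steps 3 and 4 form an exact draw of $x$ given $u$.

For $M\ge1$ and $0<\epsilon<1$, let $T(M,\epsilon)$ be the least number of iterations after which the law of $x$ is within $\epsilon$ of $\pi$ in total variation, for every initial law $\rho\le M\Pi$. The case $M=1$ is a start from the prior.

## 3. MIXING TIMES

### 3.1 The threshold

An iteration can move the parameters a long way, but it is very unlikely to cross a valley of the likelihood.

**Lemma 4.** *Let $\mathcal T\subset X_N$ be closed and $U\subset\mathcal T$ have $\Pi(U)>0$. Suppose that $L\le c$ on $\partial\mathcal T$, that $L\ge c+\delta$ on $U$, and that the data take $d$ distinct values. Started from $\Pi(\cdot\mid U)$, the sampler leaves $\mathcal T$ within $T$ iterations with probability at most*
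$$2T(n+1)^{Nd}e^{-n\delta}/\Pi(U).$$

Conversely, when the likelihood has no valleys, the prior creates only barriers of height $O(\log n)$. To make the bound explicit, rescale the latent variable so that the finite thresholds are at least one apart. Let $R\ge m$ bound their absolute values.

**Theorem 2.** *(i) There is a constant $C$, depending only on $(\alpha,a_\tau,b_\tau,\mu_0,\kappa)$, such that for every $N>m/2$ and every data set,*
$$T(M,\epsilon)\le\{nR\log(eM/\epsilon)\}^{CmR^2}.$$

*(ii) If $2\le N\le m/2$, there are $M,c>0$ and, for all large $n$, a data set with no observation in the last cell for which $T(M,1/4)\ge e^{cn}$.*

Part (i) is uniform in $N$, so it covers $N=n$ once $n>m/2$. It concerns the labelled chain and needs no label-switching or split-merge moves. Merging cells as in Section 2.1 gives the following.

**Corollary 1.** *In the default model for unbounded counts, fix $Y\ge1$, $N\ge2$ and the hyperparameters. The worst value of $T(M,1/4)$ over data in $\{0,\dots,Y\}$ is polynomially bounded in $n$ for every $M$ if and only if $N\ge\lfloor Y/2\rfloor+2$.*

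### 3.2 A three-component example

The data in Theorem 2(ii) are contrived, and the modes differ only in their labels. Neither feature is needed slightly below the threshold.

**Theorem 3.** *Let $a_j=j$ for $1\le j<m$. There are a mixture $f^\circ$ of three Gaussian densities and absolute constants $\eta,J_0>0$ with the following property. Fix $m\le\infty$ and a finite $N$ with $3\le N\le(m-J_0)/2$. Let the data be independent draws from the rounded version $p^\circ$ of $f^\circ$. Then $p^\circ(2)<\eta/2$, and there is $c>0$ such that almost surely:*

*(i) $\pi\{x:p_x(2)\ge\eta\}\to0$;*

*(ii) for all large $n$, with probability at least $c$, the sampler started from the prior has $p_x(2)\ge\eta$ throughout its first $e^{cn}$ iterations.*

*This remains true if posterior-invariant moves that only permute the pairs $(w_h,\theta_h)$ are added.*

In the example, one fitted component covers two true spikes. Its tail distorts the fit to a distant third component. Every remaining component helps to correct that distortion, so none becomes free to separate the spikes.

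For $m=\infty$ the conclusion holds at every fixed $N\ge3$. The largest count is almost surely $O(\sqrt{\log n})$. Hence Theorem 2(i) shows that taking $N$ to be a large multiple of $\sqrt{\log n}$ reduces the mixing time to at most $\exp\{O(\log^{5/2}n)\}$.

## 4. DISCUSSION

The truncation level is usually chosen to approximate the prior or to exceed the expected number of clusters. Our results add a computational criterion that can be read from the data: take $N\ge\lfloor\max_iy_i/2\rfloor+2$.

The results separate polynomial from exponential time and are not practical run lengths. We have not optimized the exponent in Theorem 2. In Theorem 3, $J_0$ is large, and $c$ depends on $m$, $N$ and the prior and may be very small. The exact threshold for label-invariant summaries remains open. So does the multivariate threshold, since Lemma 1 is one-dimensional.

## APPENDIX

We use three standard facts.

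**(F1)** If a bounded function on $\mathbb R$ is not almost everywhere zero and has $r$ sign changes, its convolution with a Gaussian density has at most $r$ real zeros, counted with multiplicity (Karlin 1968).

**(F2)** The function $\log k_\theta(j)$ is concave in $(\nu,t)=(\mu/\sigma,1/\sigma)$ (Burridge 1981; Pratt 1981).

**(F3)** If a continuous surjection between compact metric spaces has connected fibres, then preimages of connected sets are connected.

*Proof of Lemma 1.* Let $\sigma_1<\dots<\sigma_r$ be the widths that occur, with $\ell_i$ points at $\sigma_i$. Let $f_0$ equal $g(j)$ on cell $j$, and put $f_i=D_g(\cdot,\sigma_i)$. Then $f_i$ is a Gaussian convolution of $f_{i-1}$. A zero of multiplicity $e\ge2$ contributes at most $e-2$ sign changes. By (F1), $f_i$ has at least $2\ell_i$ fewer sign changes than $f_{i-1}$. Sum over $i$. $\square$

We record a consequence. Suppose that $g$ in Lemma 1 also vanishes on a set $J\subset\{0,m-1\}$. Then
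$$2\ell\le m-1-|J|,\qquad\text{and hence}\qquad \ell+1\{J\ne\emptyset\}\le m/2. \tag{1}$$

We also use two moves within a fibre. First, the kernel in an empty slot, meaning one of weight zero, can be changed freely because $K$ is connected. Second, two equal kernels, or two kernels in the convex set $E$, can be merged continuously into one slot. Neither move changes $\sigma(x)$.

*Proof of Lemma 2.* As $s\downarrow0$, the sets $C_s$ increase to a dense convex subset of $\Delta$, which contains every interior point. As $s\uparrow\infty$, they decrease to $E$. So $0<s^*<\infty$, and $p\in C_{s^*}$ by compactness and Carathéodory's theorem.

Suppose that $p$ is a boundary point of $C_s$. There is then $g\ne0$ with $g\cdot p=0$ and $g\cdot k\le0$ on $K_s$. As $D_g(\cdot,s)$ is nonpositive and not identically zero,
$$D_g(\mu,\sigma)<0\qquad\text{for all }\mu\text{ and all }\sigma>s. \tag{2}$$
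Any representation of $p$ by kernels in $K_s$ uses only kernels with $g\cdot k=0$. It includes a proper kernel, since $p(1)>0$. By (2), $s=s^*$. Therefore $p$ is interior to $C_s$ for $s<s^*$, which gives lower semicontinuity of $s^*$. Closedness of the $C_s$ gives upper semicontinuity.

The convex set $\bigcup_{s>s^*}C_s$ is dense in $C_{s^*}$ and omits $p$, so $p$ is a boundary point of $C_{s^*}$. Take $g$ as above with $s=s^*$. Let $\mu_1,\dots,\mu_\ell$ be the zeros of $D_g(\cdot,s^*)$, all of which are multiple, and let $J$ be the set of extreme cells where $g$ vanishes. Writing $e_j$ for a point mass, every widest representation has the form
$$p=\sum_{i\le\ell}c_ik_{(\mu_i,s^*)}+\sum_{j\in J}b_je_j .$$

The coefficients are unique. A nontrivial linear relation would give a combination of $\ell$ Gaussian densities of equal variance whose integral vanishes on $m-|J|$ cells. Such a combination has at most $\ell-1$ zeros, whereas $m-|J|\ge2\ell+1$ by (1).

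By (1) again, the representation fits into at most $m/2<N$ slots. After merging, each member of $W(p)$ therefore has an empty slot. Any component can be moved there by copying its kernel and transferring its weight. Such moves connect all labellings, so $W(p)$ is connected. $\square$

*Proof of Lemma 3.* For $1\le\ell\le N$, a nonempty $B\subset\{1,\dots,\ell\}$ and $J\subset\{0,m-1\}$, consider
$$\Psi=\sum_{i\in B}c_ik_{(\mu_i,s)}+\sum_{i\notin B}c_ik_{(\mu_i,\sigma_i)}+\sum_{j\in J}b_je_j\in\mathbb R^m .$$
This is a smooth function of all the displayed parameters on the open set where $c_i,b_j,s>0$ and $\sigma_i>s$. By Sard's theorem its critical values form a null set. That set is a cone, so its intersection with $\Delta$ is null in $\Delta$. Fix an interior $p$ that is not a critical value of any of these finitely many maps.

Take a connected component of the fibre that contains a point of positive width. It is compact, so $\sigma(\cdot)$ attains a maximum $s\in(0,s^*(p)]$ on it. Suppose that $s<s^*(p)$. After merging, a maximizer has $\ell$ distinct proper kernels and at most one kernel in $E$. It is thus a point in the domain of one of the maps $\Psi$.

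Let $H$ be the span of the partial derivatives of $\Psi$ at this point, other than $\partial_s\Psi$. By regularity, $H$ and $\partial_s\Psi$ together span $\mathbb R^m$. If $H=\mathbb R^m$, the implicit function theorem gives a curve in the fibre along which $s$ increases, a contradiction.

Otherwise $H=g^\perp$ for some $g$ with $g\cdot\partial_s\Psi<0$. The derivatives in $c_i,\mu_i,b_j$ show that (1) applies, so there is an empty slot. Also $p\in H$, and $p$ is interior to $C_s$ by Lemma 2. Hence $g\cdot k'>0$ for some $k'\in K_s$. By density we may take $k'$ proper and of width greater than $s$.

Place $k'$ in the empty slot with weight $\omega$. Since $H$ and $k'$ span $\mathbb R^m$, the equation $\Psi+\omega k'=p$ has a smooth curve of solutions parametrized by $s$, starting at $\omega=0$. Differentiating and multiplying by $g$ gives
$$\frac{d\omega}{ds}=-\frac{g\cdot\partial_s\Psi}{g\cdot k'}>0 .$$
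For a small increase of $s$, the weights are nonnegative and sum to one, and the smallest width increases. This is again a contradiction. So the component meets $W(p)$, and contains it by Lemma 2. $\square$

*Proof of Theorem 1.* Assume (a). Lemma 2 and compactness give surjectivity. For a closed segment $I$ in the interior of $\Delta$, the set $\bigcup_{p\in I}W(p)$ is compact, because $s^*$ is continuous and $\sigma(\cdot)$ is upper semicontinuous. It is connected by (F3).

Mixtures with $N$ distinct proper kernels and positive weights are dense in $X_N$. At these points $x\mapsto p_x$ is a submersion, by Lemma 1 and $2N>m-1$. Any $x,x'\in X_N$ are therefore limits of such points $x_r,x_r'$ whose mass functions satisfy Lemma 3. By that lemma and the preceding paragraph, $x_r$ and $x_r'$ lie in a compact connected set mapped into the segment $[p_{x_r},p_{x_r'}]$. A subsequential Hausdorff limit of these sets is connected, contains $x$ and $x'$, and is mapped into $[p_x,p_{x'}]$. This proves (b).

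Concavity of the log-likelihood in $p$ shows that (b) implies (c).

If $2\le N\le m/2$, let $\hat p$ be uniform on $\{0,2,\dots,2N-2\}$. The only kernels supported on this set are point masses. The maximizers of $L$ are thus the $N!$ labellings of $N$ point masses with equal weights, and (c) fails. $\square$

*Proof of Lemma 4.* For labels $S$, let $n_{jh}$ count the observations in cell $j$ with label $h$. Put
$$Q_S(x)=\sum_{j,h}n_{jh}\log\{w_hk_{\theta_h}(j)\},\qquad H_S=-\sum_{j,h}n_{jh}\log(n_{jh}/n_j).$$
Jensen's inequality gives $nL\ge Q_S+H_S$. Call $(x,S)$ bad if $Q_S(x)+H_S\le nc$. At most $e^{H_S}$ label vectors share a table $(n_{jh})$, and there are at most $(n+1)^{Nd}$ tables. The posterior probability of a bad pair is therefore at most $Z^{-1}(n+1)^{Nd}e^{nc}$.

For fixed $S$, the parameters that are not bad form a convex set in the coordinates $(w,\nu,t)$, by (F2). This set misses $\partial\mathcal T$, so it lies wholly inside or wholly outside $\mathcal T$. An iteration $x\to(S,y^*)\to x'$ can thus leave $\mathcal T$ only if $(x,S)$ or $(x',S)$ is bad. In stationarity both pairs have the posterior law.

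The initial law, and hence every later law, is at most $Ze^{-n(c+\delta)}/\Pi(U)$ times $\pi$. A union bound completes the proof. The argument is unaffected by additional $\pi$-invariant moves that preserve $\mathcal T$, and it does not use finiteness of $m$. $\square$

*Proof of Theorem 2(i).* Throughout, $C$ denotes a sufficiently large constant depending only on the hyperparameters. Its value may change between occurrences.

Call the first $N_0=\lfloor m/2\rfloor+1$ components the head, with coordinates
$$\xi=(\operatorname{logit}V_h,\ \nu_h,\ \log t_h)_{h\le N_0}.$$
The remaining parameters $\zeta$ are independent of $\xi$ under the prior. They enter the likelihood through one mass function $k_0$, which has weight $w_0=\prod_{h\le N_0}(1-V_h)$. If $N=N_0$, omit $\zeta$, the index $h=0$ and $V_{N_0}$ throughout. The prior density of $\xi$ is
$$\varpi(\xi)\propto\prod_hV_h(1-V_h)^\alpha\,t_h^{2a_\tau}\exp\{-b_\tau t_h^2-(\nu_h-\mu_0t_h)^2/(2\kappa)\}.$$
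As a function of $(V,\nu,t)$, its logarithm is strictly concave, is at most $Cm$, and has compact upper level sets. Define
$$B_r=\{|\operatorname{logit}V_h|\le r,\ |\nu_h|\le r,\ e^{-r}\le t_h\le r\ \text{ for all }h\}.$$
Restricting the first component to a fixed compact set gives $Z\ge e^{-CnR^2}$. Consequently
$$\Pi(\xi\notin B_r)\le Cme^{-r/C},\qquad \pi(\xi\notin B_r)\le e^{CnR^2-r/C}. \tag{3}$$

For fixed $\zeta$, regard $\xi$ as a point of $X=X_{N_0}\times[0,1]$, consisting of the normalized head and $w_0$. The upper level sets of $L$ in $X$ are connected. To see this, let $\mathcal U\subset\Delta$ be convex. Any pair $(p',w_0)$ with $(1-w_0)p'+w_0k_0\in\mathcal U$ can be joined to $\mathcal U\times\{0\}$ by lowering $w_0$ and absorbing the released mass into $p'$. If $w_0=1$, first move $p'$ to $k_0$. The set of such pairs is thus connected, and Theorem 1 and (F3) apply.

*Step 1: approximation at logarithmic prior cost.* Put $\Lambda=CmR^2\log(nR)$. We show that for every $x\in X$ there is a $\xi'$, not depending on $\zeta$, such that
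$$\log\varpi(\xi')\ge-\Lambda,\qquad w'_hk'_h(j)\ge e^{-1/n}w_hk_h(j)\ \text{ for all }h,j,\qquad w_0'\le w_0+\frac1{30n}. \tag{4}$$
For the weights, mix $(w_0,\dots,w_{N_0})$ with the uniform vector in proportion $1/(30n)$.

For the kernels, let $A=C\sqrt{\log(nR)}$. It suffices to find, for each $k\in K$, a $\theta$ with
$$k_\theta\ge e^{-1/(2n)}k,\qquad (nR)^{-C}\le t\le4A,\qquad |\nu|\le5RA.$$
By compactness we may assume that $k$ is proper. Write $z_j=ta_j-\nu$ for its standardized finite thresholds. Each of the following successive modifications retains at least a fraction $e^{-1/(6n)}$ of every cell probability.

(a) If all $z_j>A$, or all $z_j<-A$, translate $\mu$ until $\min_j|z_j|=A$. The cell containing $\mu$ retains mass $\Phi(A)$, and every other cell gains mass.

(b) If $t>4A$, let $a_i$ be the threshold nearest to $\mu$, and reduce $t$ to $4A$. Keep $\mu$ fixed if this leaves $|z_i'|\ge A$. Otherwise choose $\mu$ so that $z_i'=\operatorname{sign}(z_i)\min(A,|z_i|)$. In both cases all signs are preserved, consecutive $z_j'$ differ by at least $4A$, and
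$$\min(A,|z_j|)\le|z_j'|\le|z_j| .$$
The cell containing $\mu$ retains mass at least $1/3$ and loses at most $2\Phi(-A)$. Any other cell, with nearer endpoint $z_j'$, has new mass at least $(1-e^{-8A^2})\Phi(-|z_j'|)$. Its old mass was at most $\Phi(-|z_j|)$.

(c) Now $t\le4A$ and $|\nu|\le A+tR$. If $t<t_0=1/(CnRA)$, raise it to $t_0$ with $\nu$ fixed. For $|y|\le R$, the quantity $ty-\nu$ is $O(A)$ and moves by at most $1/(CnA)$. So the normal density and both tail probabilities at $ty-\nu$ change by factors within $e^{\pm1/(6n)}$, while the Jacobian $t$ increases.

This proves (4). Apply it to a point with $p_x=\hat p$ and $w_0=0$, and call the result $\xi^*$. For every $\zeta$,
$$nL(\xi^*)\ge n\max_X L-1,\qquad \Pr(\text{some }S_i>N_0\mid\xi^*,\zeta,y)\le e/30<1/8. \tag{5}$$

*Step 2: the posterior has only logarithmic barriers.* Fix $\zeta$ and $r\ge C(nR)^4$. Let $G=nL+\log\varpi$, the log conditional posterior density of $\xi$ up to a constant. We claim that every $\xi\in B_r$ is joined to $\xi^*$ by a connected subset of $B_r$ on which
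$$G\ge G(\xi)-C\Lambda. \tag{6}$$

We use the EM surrogate of Dempster et al. (1977). For $x\in X$ with $L(x)>-\infty$, put $c_{jh}=n_jw_hk_h(j)/p_x(j)$ on the observed cells, and
$$Q(\xi'\mid x)=nL(x)+\sum_{c_{jh}>0}c_{jh}\log\frac{w_h'k_h'(j)}{w_hk_h(j)}\le nL(\xi').$$
Equality holds when $\xi'=x$. By (F2), $Q(\cdot\mid x)+\log\varpi$ is strictly concave in $(V,\nu,t)$ and has a unique maximizer $\mathcal M(x)$.

Apply (4) first to $x$ and then to $\mathcal M(x)$, and compare each resulting point with the maximizer. This gives
$$G(\mathcal M(x))\ge nL(x)-\Lambda-1,\qquad \log\varpi(\mathcal M(x))\ge-\Lambda-1. \tag{7}$$
The second inequality places $\mathcal M(x)$ in the compact set $B_{C\Lambda}\subset B_r$. The maximizer is unique and depends on $x$ only through the continuous coefficients $c_{jh}$, so $\mathcal M$ is continuous.

The set $\mathcal A=\{x\in X:nL(x)\ge nL(\xi)-1\}$ is connected and contains $\xi$ and $\xi^*$. By (7), its connected image $\mathcal M(\mathcal A)$ satisfies (6). On the straight segment from $\xi$ to $\mathcal M(\xi)$ in the coordinates $(V,\nu,t)$, concavity of the surrogate gives $G\ge G(\xi)$. The same argument applies to $\xi^*$, and $G(\xi^*)\ge G(\xi)-C\Lambda$. Both segments lie in $B_r$. Their union with $\mathcal M(\mathcal A)$ proves the claim.

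*Step 3: a weak Poincaré inequality.* Now let $x=(\xi,\zeta)$ denote the full parameter. For bounded $f$, define under the joint posterior
$$F(u)=E\{f(x)\mid u\},\qquad v(x)=E[\{f(x)-F(u)\}^2\mid x],\qquad \mathcal E(f)=\int v\,d\pi .$$
Suppose that the laws of $u$ given $x$ and given $x'$ are within $1/2$ in total variation. Integrating over their common part gives
$$\{f(x)-f(x')\}^2\le4v(x)+4v(x'). \tag{8}$$

An observation with label $h\le N_0$ has complete-data log density $\log w_h+\log t_h-z^2/2$, up to a constant, where $z=t_hy^*-\nu_h$. On $B_r$, its derivatives in $\operatorname{logit}V_l$, $\nu_h$ and $\log t_h$ are bounded by $1$, $|z|$ and $1+|z|(|z|+r)$. For other labels, only the logit derivatives occur.

Given the observation and its label, $z$ is standard normal truncated to an interval with an endpoint in $[-2Rr,2Rr]$. Hence $Ez^2\le CR^2r^2$. The observed score is the conditional mean of the complete score. The derivative of the conditional density of $u$ has $L_1$ norm at most twice the conditional mean absolute complete score. For fixed $\zeta$, it follows that $G$ and the law of $u$, in total variation, are $r^4$-Lipschitz in $\xi\in B_r$.

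Divide $B_r$ into at most $r^{Cm}$ congruent boxes of diameter at most $r^{-5}$. On two touching boxes, the conditional posterior density varies by a factor of at most $2$, and the law of $u$ varies by at most $1/8$. Fix a box $O^*$ containing $\xi^*$. By Step 2, for each $\zeta$ and each box $O$ there are distinct, successively touching boxes $O=O_1,\dots,O_b=O^*$ with
$$\pi(O_i\mid\zeta)\ge e^{-C\Lambda}\pi(O\mid\zeta). \tag{9}$$

Draw $x_1\sim\pi$. If its head lies in $O$, draw $x_i\sim\pi(\cdot\mid O_i,\zeta)$ for $i=2,\dots,b$, retaining its $\zeta$. Consecutive points satisfy (8). By (9),
$$E\Big[1\{\xi_1\in B_r\}\sum_iv(x_i)\Big]\le r^{Cm}e^{C\Lambda}\mathcal E(f).$$

Repeat this construction independently. The two final points also satisfy (8), although their values of $\zeta$ differ. Indeed, conditionally on all labels lying in the head, the law of $u$ given $(\xi^*,\zeta)$ does not depend on $\zeta$. By (5), the laws of $u$ at the two final points are within $3/8$.

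We have joined two independent posterior draws, whenever both heads lie in $B_r$, by at most $2r^{Cm}$ steps satisfying (8). The Cauchy–Schwarz inequality gives
$$\operatorname{Var}_\pi f\le\Gamma\,\mathcal E(f)+\pi(\xi\notin B_r)(\sup f-\inf f)^2,\qquad\Gamma=r^{CmR^2}. \tag{10}$$

*Step 4: conclusion.* Let $\rho\le M\Pi$ and $r_1=C\log(emM/\epsilon)$. By (3), conditioning $\rho$ on $\xi\in B_{r_1}$ changes it by at most $\epsilon/4$ in total variation. On this set every $p_x(j)\ge e^{-CR^2r_1^2}$. Since $Z\le1$, the conditioned law has a density relative to $\pi$ satisfying
$$f_0\le M'=2Me^{CnR^2r_1^2}.$$

The transition operator $Pf=E\{F(u)\mid x\}$ is self-adjoint. So the density after $T$ iterations is $f_T=P^Tf_0$, with values in $[0,M']$. Also
$$\operatorname{Var}_\pi(Pf)\le\operatorname{Var}F=\operatorname{Var}_\pi f-\mathcal E(f).$$
Combining this with (10) and iterating,
$$\operatorname{Var}_\pi f_T\le M'^2\{e^{-T/\Gamma}+\pi(\xi\notin B_r)\}.$$
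Take $r=\{nR\log(eM/\epsilon)\}^C$ and $T=\lceil r\Gamma\rceil$. By (3), the right side is at most $\epsilon^2$. The total variation distance for the original start is at most $\epsilon/2+\epsilon/4$. $\square$

*Proof of Theorem 2(ii).* Divide the observations as equally as possible among $0,2,\dots,2N-2$. The limiting log-likelihood has $N!\ge2$ isolated maximizers, as in the proof of Theorem 1. Take small disjoint closed balls around two of them. On each ball $L$ converges uniformly, and its limit is strictly below the maximum on the boundary.

Since the prior has full support, Lemma 4 applies to both balls, with sets $U$ and a margin $\delta>0$ independent of large $n$. One ball has posterior mass at most $1/2$. The chain started from the corresponding $\Pi(\cdot\mid U)$ stays there for $e^{cn}$ iterations with probability at least $0.9$, for some $c>0$. Take $M$ to be the larger of the two values $1/\Pi(U)$. $\square$

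*Proof of Theorem 3.* When $m=\infty$, let $K$ be the coordinatewise closure of the proper kernels. It is compact. Its improper members charge at most two cells and may have total mass below one. Let
$$p^\circ=\tfrac13\{k_{(3/2,\varsigma)}+k_{(7/2,\varsigma)}+k_{(\mu_*,\sigma_*)}\},\qquad L^\circ(x)=\sum_jp^\circ(j)\log p_x(j).$$
We choose the constants in an order that makes them independent of $m$ and $N$.

*Choice of constants.* Take $\varsigma\le1$ small enough that $p^\circ(1),p^\circ(3)\ge1/4$. By convexity, the Kullback–Leibler divergence from $p^\circ$ to
$$\bar p=\tfrac23k_{(5/2,1)}+\tfrac13k_{(\mu_*,\sigma_*)}$$
is at most an absolute constant $C_0$, whatever $\mu_*$ and $\sigma_*$. The divergence from $p^\circ$ to any $p$ is at least $\frac14\log\{1/p(j)\}-\log2$ for $j=1,3$. Put
$$\eta=\tfrac12e^{-4(C_0+\log2)},\qquad\beta=\eta/4,\qquad\sigma_*=2/\beta .$$
Then every $p$ that fits at least as well as $\bar p$ has $p(1),p(3)\ge2\eta$.

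Let $\mathcal T\subset X_N$ be the compact set defined by
$$w_1\min\{k_1(1),k_1(3)\}\ge\eta,\qquad k_h(1)+k_h(3)\le\beta\quad(h\ge2). \tag{11}$$
It contains a representation of $\bar p$. On $\mathcal T$, the first kernel is proper, with parameters in a fixed compact set and $\sigma_1\le1/\eta<\sigma_*$. Therefore $|\log p_x(j)|\le C(1+j^2)$, and $L^\circ$ is continuous on $\mathcal T$. Unimodality of the first kernel gives $p_x(2)\ge\eta$.

Let $k'=k_{(0,\sigma_*)}$, which satisfies $k'(1)+k'(3)<\beta$. A kernel with $k(1)+k(3)=\beta$ is either supported in $\{0,\dots,4\}$, or proper with $\sigma\le1/\beta$ and bounded $|\mu|$. So there is $J\ge5$ such that all these kernels satisfy $k(j)\le k'(j)/4$ for $j\ge J$.

Choose $\gamma\in(0,\eta]$ such that $w_1k_1(j)\ge\gamma$ on $\mathcal T$ for $j<J$. Next take $\varsigma$ small and $\mu_*$ large so that
$$\omega=\sum_{j<J,\ j\ne1,3}p^\circ(j)<\gamma/2 .$$
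In particular $p^\circ(2)<\eta/2$. Finally, since $\sigma_1\le1/\eta<\sigma_*$, there is $J_0\ge J$ such that $p^\circ(j)>k_1(j)$ on $\mathcal T$ for $j\ge J_0$. Both tail comparisons hold for the latent densities, so they also hold for a merged last cell.

*The maximizers of $L^\circ$ on $\mathcal T$ are interior.* Let $x$ be a maximizer. The first inequality in (11) is strict, since its left side is at least $2\eta-\beta$.

Suppose that a component $h\ge2$ has weight $w>0$ and $k_h(1)+k_h(3)=\beta$. Replace it by $k'$ with weight $w/4$, and add $w/4$ to $w_1$. Before renormalizing, no mass is lost in cells $1$, $3$ or $j\ge J$. In each other cell, the log mass falls by at most $w/\gamma$. Renormalizing gives a point of $\mathcal T$ at which $L^\circ$ has increased by at least
$$-\log(1-w/2)-\omega w/\gamma>0 .$$
This is impossible. Hence (11) is strict for every component of positive weight.

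It remains to exclude an empty slot. If there is one, the first-order conditions in the weights give, with $g(j)=p^\circ(j)/p_x(j)$,
$$\sum_jg(j)k(j)\le1\qquad\text{for all }k\in K\text{ with }k(1)+k(3)\le\beta .$$
Equality holds at each component $h\ge2$ of positive weight. Taking point masses shows that $g(j)\le1$ for $j\ne1,3$, so $g$ is bounded.

If one of these components were proper, the heat solution $D_{g-1}$ would have an interior local maximum of zero. The strong maximum principle and analyticity in $\mu$ would force $D_{g-1}(\cdot,\sigma)\equiv0$, and hence $g\equiv1$. This contradicts $p_x(2)\ge\eta>p^\circ(2)$.

The components $h\ge2$ of positive weight are therefore improper, and together charge at most $2(N-2)$ cells. Since $m-J_0\ge2N$, some cell $j\ge J_0$ is charged only by the first component. There $g(j)>1$, a contradiction. Thus all inequalities in (11) are strict at every maximizer, and
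$$\max_{\partial\mathcal T}L^\circ<\max_{\mathcal T}L^\circ .$$

*Passage to the sample.* By the strong law and Scheffé's lemma, almost surely
$$\sup_{\mathcal T}|L-L^\circ|\le C\sum_j(1+j^2)|\hat p(j)-p^\circ(j)|\to0 .$$
The number of distinct observations is almost surely $O(\log n)$. Lemma 4 thus applies for all large $n$, with fixed $U$ and $\delta>0$. A prior draw lies in $U$ with probability $\Pi(U)>0$, which proves (ii). To allow permutations, apply the lemma to the union of the relabelled copies of $\mathcal T$.

Because $N\ge3$, the truth has a representation with positive weights and proper kernels. Near this representation $L^\circ$ is continuous in the parameters, so $p^\circ$ is in the Kullback–Leibler support of the prior. The posterior is therefore weakly consistent (Schwartz 1965), which proves (i). $\square$
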